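\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\AF}{\mathcal{A}_{\mathcal{F}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Pv}{\mathbf{P}^*_{\mathrm{vol}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{Constrained Semialgebraic Volume Optimization without Regularity Assumptions: A Convergent Hierarchy with Near-Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the volume of a parametrized semialgebraic set subject to its inclusion in a second such set. Jasour and Lagoa proposed semidefinite relaxations for this problem. We show that their scheme can miss a unique optimizer, and we construct a hierarchy that converges for every feasible instance and every finite Borel measure on a box. The feasible parameter set need not be closed or have interior, the volume may be discontinuous in the parameter, and the supremum need not be attained. For measures with bounded density, the error at degree $r$ is $O(\log^2 r/r)$ on every instance. No method that uses only the moments of degree at most $r$ can improve on $1/r$ in the worst case. The hierarchy bounds indicator functions by rational functions. With the polynomial bounds used in earlier work, no positive exponent of convergence is valid for all instances.
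\end{abstract}

\section{Introduction}

The aim of this paper is a sequence of semidefinite relaxations that solves every constrained volume optimization problem, however degenerate, at nearly the best possible rate. Let $\chi=[-1,1]^n$ and $\cA=[-1,1]^m$. Given polynomials $\cP_{ij}(x,a)$, consider the sets
\begin{equation}\label{sets}
\cS_i(a):=\{x\in\chi:\ \cP_{ij}(x,a)\ge0,\ j=1,\dots,o_i\},\qquad i=1,2.
\end{equation}
For a finite Borel measure $\mu_x$ on $\chi$, the problem is
\begin{equation}\label{vol}
\Pv:=\sup_{a\in\cA}\ \mu_x(\cS_1(a))\quad\text{s.t.}\quad \cS_1(a)\subseteq\cS_2(a).
\end{equation}
For instance, $\cS_1(a)$ may be a sublevel set of a candidate Lyapunov function and $\cS_2(a)$ the set on which that function decreases. Then \eqref{vol} asks for the largest estimate of a region of attraction within a given family.

Problem \eqref{vol} was introduced by Jasour and Lagoa \cite{JL}. They approximate the feasible parameter set from inside and then maximize the volume over the approximation. Their main result \cite[Theorem 5]{JL} asserts convergence of the values and of the optimizers when \eqref{vol} has a unique solution, and gives no rate. As stated, it needs a further hypothesis: in Example~\ref{ex:isolated} the solution is unique and the values do not converge to $\Pv$. There are two difficulties. The feasible set can be replaced neither by its interior nor by its closure. Also, the volume can be discontinuous in $a$, or H\"older continuous with an arbitrarily small exponent.

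We make two changes to the relaxations. The multipliers of a certificate for the inclusion become additional variables, and the indicator function of $\cS_1(a)$ is bounded by a ratio $W(x,a)/q(a)$ whose denominator is chosen by the program. Assuming only that \eqref{vol} is feasible, we prove the following (Theorem~\ref{th:main}).
\begin{enumerate}[i)]
\item The values converge to $\Pv$ for every $\mu_x$, including atomic and singular measures.
\item If $\mu_x$ has a bounded density, the error at degree $r$ is $O(\log^2r/r)$. The exponent does not depend on the dimensions, the degrees or the singularities of the data, and it is optimal (Example~\ref{ex:lower}).
\item If the supremum is attained, the values can be made to decrease to $\Pv$. If moreover the optimizer is unique, the optimal moments converge to those of the Dirac measure at the optimizer.
\end{enumerate}
The denominator is essential for ii). Without it the error can decay more slowly than any prescribed power of $r$, even when there is no inclusion constraint (Example~\ref{ex:slow}).

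\subsection{Previous Work}

Moment relaxations for the volume of one fixed set are due to Henrion, Lasserre and Savorgnan \cite{HLS}. Korda and Henrion \cite{KH} proved the rate $O(1/\log\log r)$. Schlosser, Tacchi and Lazarev \cite{STL} improved it to a power of $1/r$ with an exponent depending on the set, and also analyzed the acceleration by Stokes constraints. Maximization over a parameter, with no inclusion constraint, is the chance optimization problem of Jasour, Aybat and Lagoa \cite{JAL}; see \cite{MMTV} for volumes of slices. These works use polynomial upper bounds.

The first stage of \cite{JL} is related to the approximation of projections and of sets defined with quantifiers \cite{Las,MHL}. Those approximations converge in Lebesgue measure, which does not control the supremum of a function. Problem \eqref{vol} is also a generalized semi-infinite program. Hu and Nie \cite{HN} treat such programs, with polynomial objectives, by means of polynomial extensions of the index sets. We know of no earlier hierarchy that converges on all instances of \eqref{vol}, and of no earlier rate for \eqref{vol}.

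For minimizing a fixed polynomial, sharp rates that do not depend on \L ojasiewicz exponents were recently announced by Blomenhofer et al.\ \cite{Betal} and proved by Zhao and Gan \cite{ZG}. They do not cover \eqref{vol}, whose objective need not be continuous or semialgebraic. Two of our tools also appear in \cite{ZG}. The first step of Lemma~\ref{lem:local} is their Lemma~4.1, adapted to several polynomials. They also use a dyadic version of Newman's construction \cite{New}, for the different purpose of removing products of constraints. Searching for Positivstellensatz multipliers to certify inclusions is standard in control \cite{Par}. The main new step here is to combine such certificates with the Yomdin--Gromov parametrization \cite{BN}. This allows $O(R)$ polynomial sign tests on $a$ to locate $\cS_1(a)$ to within $O(1/R)$.

\subsection{The Sequel}

Section~\ref{sec:not} collects notation and known results. Section~\ref{sec:prob} gives a lifted description of the feasible set, and Section~\ref{sec:app} lists applications. The moment relaxations and the main theorem are in Section~\ref{sec:primal}. Section~\ref{sec:dual} contains the dual problem, the estimate behind the main theorem, and lower bounds. Section~\ref{sec:con} concludes, and the theorems are proved in the appendices.

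\section{Notation and Preliminary Results}\label{sec:not}

\subsection{Polynomial Functions}

We write $\R_r[w]$ for the polynomials of degree at most $r$ in the variables $w$, and $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. A set $X=\{g_1\ge0,\dots,g_s\ge0\}$ is always taken together with its list of inequalities. Its truncated preordering is
\[
\cT_r(X):=\Big\{\sum_{I\subseteq\{1,\dots,s\}}\sigma_Ig^I:\ \sigma_I\text{ is a sum of squares (SOS)},\ \deg(\sigma_Ig^I)\le r\Big\},\qquad g^I:=\prod_{i\in I}g_i .
\]
A cube $Q=[-1,1]^k$ is described by the inequalities $1\pm w_i\ge0$. We use three facts.
\begin{enumerate}[(P1)]
\item $\cT_r(X)\,\cT_s(X)\subseteq\cT_{r+s}(X)$. By telescoping, if $f_j$ and $F_j-f_j$ belong to $\cT_{r_j}(X)$ for each $j$, then $\prod F_j-\prod f_j\in\cT_{\sum r_j}(X)$.
\item $\|f\|_1\pm f\in\cT_{\deg f}(Q)$. For monomials this follows by induction from $2(1\pm uv)=(1+u)(1\pm v)+(1-u)(1\mp v)$, and the general case follows by summation.
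\item If a univariate polynomial $p$ is nonnegative on $[-1,1]$ and $\|h\|_1\le1$, then $p(h)\in\cT_{\deg p\,\deg h}(Q)$. This follows from the Markov--Luk\'acs theorem, (P1) and (P2).
\end{enumerate}

\subsection{Measures and Moments}

A linear functional $L$ on $\R_r[w]$ is identified with its moments $L(w^\alpha)$. The condition $L\ge0$ on $\cT_r(X)$ says that finitely many moment and localizing matrices are positive semidefinite. By Schm\"udgen's theorem \cite{Sch}, if $X$ is compact, a functional on $\R[w]$ that is nonnegative on every $\cT_r(X)$ is integration against a unique nonnegative measure on $X$.

Distances are measured in the maximum norm $\|\cdot\|$. For a closed set $S\subseteq\chi$ and $t\ge0$, put $S^t:=\{x\in\chi:\operatorname{dist}(x,S)\le t\}$, with $\emptyset^t=\emptyset$.

\subsection{Preliminary Results on Semialgebraic Sets}

The first lemma is the Positivstellensatz with a degree bound independent of the coefficients \cite[Theorem 1.4.2]{LPR}.

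\begin{lemma}\label{lem:psatz}
There is an explicit integer $D=D(n,s,k)$ with the following property. Let $f,g_1,\dots,g_s$ have degree at most $k$ in $n$ variables, and let $f$ vanish on $X=\{g_1\ge0,\dots,g_s\ge0\}$. Then $-f^{2e}\in\cT_D(X)$ for some integer $0\le e\le D$. In particular, $-1\in\cT_D(X)$ if $X$ is empty.
\end{lemma}

The second follows by rescaling from the cellular form of the Yomdin--Gromov lemma, proved by Binyamini and Novikov \cite{BN}.

\begin{lemma}\label{lem:YG}
A bounded semialgebraic subset of $\R^m\times\R^n$ is the union of the images of finitely many semialgebraic $C^1$ maps
\[
U_\alpha\times V_\alpha\ni(u,w)\mapsto(f_\alpha(u),g_\alpha(u,w))\in\R^m\times\R^n
\]
with bounded derivatives, where $U_\alpha$ and $V_\alpha$ are products of copies of $(0,1)$ and $\{0\}$, and each $f_\alpha$ is injective.
\end{lemma}

We also use the following standard facts \cite{BCR,vdD}.
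\begin{enumerate}[(S1)]
\item Sets and functions defined by first-order formulas over $\R$ are semialgebraic. A positive semialgebraic function of $s>0$ lies between $s^\gamma$ and $s^{-\gamma}$ for some $\gamma>0$ and all small $s$.
\item A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities.
\item The domain of a semialgebraic map has a finite partition into Nash submanifolds on each of which the map is continuous. Each Nash submanifold is the image of a continuous semialgebraic retraction defined on an open semialgebraic neighborhood.
\item The members of a semialgebraic family have a bounded number of connected components, and the family has finite VC dimension. Hence, by \cite{VC}, for every Borel probability measure $\mu$ and every $\xi>0$ there is a finitely supported probability measure $\hat\mu$ with $|\mu(S)-\hat\mu(S)|\le\xi$ for all members $S$.
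\end{enumerate}

\section{Problem Statement}\label{sec:prob}

We normalize $\mu_x$ to be a probability measure and put
\[
v(a):=\mu_x(\cS_1(a)),\qquad \AF:=\{a\in\cA:\cS_1(a)\subseteq\cS_2(a)\}.
\]
Our only standing assumption is that $\AF\ne\emptyset$. The set $\{(a,x):a\in\cA,\ x\in\cS_1(a)\}$ is compact. Therefore, for every $a\in\cA$ and $t>0$,
\begin{equation}\label{usc}
\cS_1(a')\subseteq\cS_1(a)^t\quad\text{for all $a'\in\cA$ close enough to $a$.}
\end{equation}
In particular $v$ is upper semicontinuous.

We describe $\AF$ without eliminating quantifiers. Let $g$ be the list of the polynomials $\cP_{1j}$ and $1\pm x_l$. Let $k\ge1$ bound the degrees in $x$ of all $\cP_{ij}$, and put $N=D(n,o_1+2n+1,k)$ and $N'=(k+1)N$. Consider the following identities between polynomials in $x$:
\begin{equation}\label{cert}
\tau\,\cP_{2i}^{2N}+\sum_I\big(\sigma_{iI}-\sigma'_{iI}\,\cP_{2i}\big)g^I=0,\qquad i=1,\dots,o_2 .
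\end{equation}
Here each $\sigma_{iI}$ and $\sigma'_{iI}$ is a sum of $\binom{n+N'}{n}$ squares of polynomials in $\R_{N'}[x]$ with unknown coefficients. Collect these coefficients in a vector $y$ and write $z=(a,y,\tau)$. Let $G(z)$ be the sum of the squares of all coefficients of the left-hand sides of \eqref{cert}. For $0<\delta\le1$ define
\begin{align*}
\cZ&:=\{z:\ \|z\|\le1,\ -G(z)\ge0\}, & \cZ_\delta&:=\{z\in\cZ:\ \tau-\delta\ge0\},\\
\cK&:=\{(x,z):\ z\in\cZ,\ x\in\cS_1(a)\}, & \cK_\delta&:=\{(x,z)\in\cK:\ \tau-\delta\ge0\}.
\end{align*}
Each list includes the inequalities of the ambient cube. Let $\cA_\delta$ be the projection of $\cZ_\delta$ on the $a$-coordinates.

\begin{lemma}\label{lem:lift}
The sets $\cA_\delta$ are compact, they increase as $\delta$ decreases, and their union is $\AF$.
\end{lemma}

\begin{proof}
Only the last claim needs proof. If \eqref{cert} holds with $\tau>0$, no $x\in\cS_1(a)$ has $\cP_{2i}(x,a)<0$, because the left-hand side would be positive there. Conversely, if $a\in\AF$, then $\cP_{2i}$ vanishes on $\{x:g\ge0,\ -\cP_{2i}\ge0\}$. Apply Lemma~\ref{lem:psatz} and multiply by $\cP_{2i}^{2(N-e)}$ to obtain \eqref{cert} with $\tau=1$. Replacing $(y,\tau)$ by $(sy,s^2\tau)$ for a small $s>0$ gives a point of $\cZ$.
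\end{proof}

\begin{remark}\label{rem:lift}
The proofs below use only that $\cZ$ is a subset of a cube given by nonstrict polynomial inequalities and that $\AF=\bigcup_\delta\cA_\delta$. Any smaller description of this kind may be used. If one prescribes multipliers of low degree in \eqref{cert}, the results hold for the supremum of $v$ over the parameters that admit such a certificate, provided there is one.
\end{remark}

\section{Applications in Systems and Control}\label{sec:app}

The following problems are put in the form \eqref{vol} in \cite{JL}. In each of them, our results concern the optimum within the chosen parametrization.

\subsection{Regions of Attraction and Invariant Sets}
For $\dot x=f(x)$ with $f(0)=0$ and a family of Lyapunov candidates with $V(0,a)=0$, one takes $\cS_1(a)=\{0\le V\le1\}$ and $\cS_2(a)=\{-\dot V-\epsilon\, x^Tx\ge0\}$. The polynomial defining $\cS_2(a)$ vanishes at $0\in\cS_1(a)$, so the inequality is never strict on $\cS_1(a)$. For invariant sets of $x_{k+1}=f(x_k)$ one takes $\cS_1(a)=\{\cP(x,a)\ge0\}$ and $\cS_2(a)=\{\cP(f(x),a)\ge0\}$. In both cases $\mu_x$ is uniform, and the rate in Theorem~\ref{th:main} holds with no condition on the geometry.

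\subsection{Probabilistic Control}
Here $a$ contains the feedback gains, $\mu_x$ is the law of the uncertainty, $\cS_1(a)$ is the event that the specification is met, and $\cS_2(a)=\chi$. No multipliers $y$ are needed, and $\delta$ can be fixed. For laws with bounded density the error is $O(\log^2r/r)$, even if the probability of success is discontinuous in the gains.

\section{Equivalent Problem on Measures and Moments}\label{sec:primal}

From now on $\delta$ is small enough that $\cA_\delta\neq\emptyset$. For $t\ge0$ put
\[
\mathcal V(\delta,t):=\sup_{a\in\cA_\delta}\mu_x(\cS_1(a)^t).
\]

\subsection{Linear Program on Measures}

Fix a level $\beta\in[0,1]$. We look for a probability measure $\mu_a$ on $\cZ_\delta$ and a nonnegative measure $\mu$ on $\cK_\delta$ such that
\begin{equation}\label{LP}
\pi_{x,a}\,\mu\le\mu_x\times\pi_a\mu_a,\qquad \pi_a\mu\ge\beta\,\pi_a\mu_a,
\end{equation}
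where $\pi_a$ and $\pi_{x,a}$ denote marginals. The first inequality is the domination constraint of \cite{JAL,JL}. The second asks for volume at least $\beta$ at almost every parameter, and not only on average.

\begin{theorem}\label{th:LP}
System \eqref{LP} is feasible if and only if $\beta\le\mathcal V(\delta,0)$. For every solution, $\pi_a\mu_a$ is supported on $\{a\in\cA_\delta:v(a)\ge\beta\}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:LP}. \end{proof}

\subsection{Finite Semidefinite Program on Moments}

Replace $\mu_a$ and $\mu$ by linear functionals $L_a$ on $\R_r[z]$ and $L$ on $\R_r[x,z]$:
\begin{subequations}\label{mom}
\begin{align}
\bP_{r,\delta}:=\ &\max_{\beta\in[0,1],\,L_a,\,L}\ \beta\\
\text{s.t.}\quad& L_a(1)=1,\quad L_a\ge0\text{ on }\cT_r(\cZ_\delta),\quad L\ge0\text{ on }\cT_r(\cK_\delta),\\
& L(W)\le L_a\Big(\int_\chi W\,d\mu_x\Big)\quad\text{for all }W\in\cT_r(\chi\times\cA),\label{momc}\\
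& L(q)\ge\beta L_a(q)\quad\text{for all }q\in\cT_r(\cA).\label{momd}
\end{align}
\end{subequations}
Only the moments of $\mu_x$ of degree at most $r$ appear. By (P2) and \eqref{momc}, all moments of $L_a$ and $L$ lie in $[-1,1]$, so the maximum is attained. Imposing \eqref{momd} for $q=1$ alone would give back the objective $L(1)$ of \cite{JAL,JL}.

For fixed $\beta$, the constraints are linear matrix inequalities, and they become weaker as $\beta$ decreases. So \eqref{mom} can be solved by bisection. One can also use a single semidefinite program: take one copy $(L_a^j,L^j)$ of the homogeneous constraints for each level $\beta=j/r$, $0\le j\le r$, impose $\sum_jL_a^j(1)=1$, and maximize $\sum_j(j/r)L_a^j(1)$. Its value is $\lfloor r\bP_{r,\delta}\rfloor/r$.

The following is our main result.

\begin{theorem}\label{th:main}
Suppose that problem \eqref{vol} is feasible.
\begin{enumerate}[i)]
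\item Let $\delta_r\to0$ with $\log(1/\delta_r)=o(\log r)$, for example $\delta_r=1/\log r$. Then $\bP_{r,\delta_r}\to\Pv$ for every Borel probability measure $\mu_x$ on $\chi$.
\item There are $C,\theta,\delta_0>0$, depending only on the polynomials $\cP_{ij}$, such that if $\mu_x$ has a Lebesgue density bounded by $\rho$, then
\[
-C\rho\,\delta^{\theta}\ \le\ \bP_{r,\delta}-\Pv\ \le\ C\rho\,\frac{\log^2(2r/\delta)}{r}\qquad\text{for all }r\ge1,\ 0<\delta\le\delta_0 .
\]
In particular, $\delta_r=r^{-\kappa}$ with any fixed $\kappa\ge1/\theta$ gives $|\bP_{r,\delta_r}-\Pv|=O(\log^2r/r)$.
\item Let $\mu_x$ be arbitrary and suppose that the supremum in \eqref{vol} is attained. For every sufficiently small fixed $\delta$, the values $\bP_{r,\delta}$ decrease to $\Pv$. For optimal solutions $(L_a^r,L^r)$, every limit point of the moments $L_a^r(a^\alpha)$ is the moment sequence of a probability measure supported on optimizers of \eqref{vol}. If the optimizer $a^*$ is unique, then for all polynomials $q(a)$ and $W(x,a)$,
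\[
L_a^r(q)\to q(a^*),\qquad L^r(W)\to\int_{\cS_1(a^*)}W(x,a^*)\,d\mu_x .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The exponent $\theta$ need not be known. In ii), the choice $\delta_r=r^{-\log\log r}$ gives the error $O((\log r\,\log\log r)^2/r)$ on every instance.

\subsection{Illustrative Examples}

In both examples $n=m=1$ and $\mu_x$ is uniform.

\begin{example}[The interior of $\AF$ is too small]\label{ex:isolated}
Let $\cP_{11}=a-x$ and $\cP_{21}=-a(a-\frac12)^2$. Add $1-x^2$ and $1-a^2$ to both lists, so that Assumption~1 of \cite{JL} holds. Then $v(a)=(1+a)/2$ and $\AF=[-1,0]\cup\{\frac12\}$. The unique optimizer is $a^*=\frac12$, and $\Pv=\frac34$.

The first stage of \cite{JL} produces continuous functions $f$ with $f\ge1$ on $\cA\setminus\AF$, and the second maximizes the volume over $\{f<1\}$. By continuity $f\ge1$ on $[0,1]$. Hence all the values in \cite[Theorem 5]{JL} are at most $\frac12$. By Theorem~\ref{th:main}, for small fixed $\delta$ the values of \eqref{mom} decrease to $\frac34$ and $L_a^r(a)\to\frac12$.
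\end{example}

\begin{example}[The closure of $\AF$ is too large]
Let $\cP_{11}=ax$ and $\cP_{21}=x$. Then $\AF=(0,1]$ and $\Pv=\frac12$, while $v(0)=1$. The inequality $\tau\ge\delta$ keeps the relaxations away from such parameters.
\end{example}

\section{Dual Problem on Rational Functions}\label{sec:dual}

The multiplier of \eqref{momd} is a polynomial $q(a)$, which acts as a denominator. The dual of \eqref{mom} is
\begin{subequations}\label{sos}
\begin{align}
\bD_{r,\delta}:=\ &\inf_{\beta\in\R,\ q\in\R_r[a],\ W\in\R_r[x,a]}\ \beta\\
\text{s.t.}\quad& q-1\in\cT_r(\cA),\quad W\in\cT_r(\chi\times\cA),\quad W-q\in\cT_r(\cK_\delta),\\
&\beta q-\int_\chi W\,d\mu_x\in\cT_r(\cA).
\end{align}
\end{subequations}
For $a\in\cA_\delta$, the ratio $W(\cdot,a)/q(a)$ dominates the indicator function of $\cS_1(a)$ and has integral at most $\beta$. The next theorem says that the relaxation costs no more than a slight thickening of the sets. The thickness does not depend on the measure, and depends only logarithmically on $\delta$.

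\begin{theorem}\label{th:sandwich}
There is a constant $C$, depending only on the polynomials $\cP_{ij}$, such that for every Borel probability measure $\mu_x$ on $\chi$, every $r\ge1$ and every $\delta\in(0,1]$ with $\cA_\delta\ne\emptyset$,
\[
\mathcal V(\delta,0)\le\bP_{r,\delta}\le\bD_{r,\delta}\le\mathcal V(\delta/4,\,t_{r,\delta})+t_{r,\delta},\qquad t_{r,\delta}:=C\,\frac{\log^2(2r/\delta)}{r}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:sandwich}. \end{proof}

\begin{remark}\label{rem:size}
The certificates constructed in the proof have bounded degree in $(y,\tau)$. Hence Theorem~\ref{th:sandwich}, and the statements about values in Theorem~\ref{th:main}, remain true if the degree in $(y,\tau)$ is capped at a large enough constant. The matrices in \eqref{mom} then have order $O(r^{n+m})$, as in \cite{JL}, although the constant is much larger.
\end{remark}

\subsection{Illustrative Examples}

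\begin{example}[Polynomial upper bounds have no uniform exponent]\label{ex:slow}
Let $n=2$, $m=1$, let $\mu_x$ be uniform, and let $k\ge3$ be odd. Take $\cS_1(a)=\{x\in\chi:x_2(x_1^k-a)\ge0\}$ and $\cS_2(a)=\chi$. Then $v\equiv\frac12$. Suppose, as in the dual program of \cite{JL}, that $W$ is a polynomial of degree at most $r$, that $W\ge0$ on $\chi\times\cA$, and that for all $a\in\cA$ we have $W(\cdot,a)\ge1$ on $\cS_1(a)$ and $\int W(x,a)\,d\mu_x\le\beta$. We claim that
\[
\beta-\Pv\ge\tfrac18(16r)^{-1/(k-1)} .
\]
We may assume $\beta\le1$. Put $s=(16r)^{-k/(k-1)}$ and $E=(0,s^{1/k})\times[-1,0)$, so that $E\subseteq\cS_1(s)\setminus\cS_1(0)$. The polynomial $F(a)=\int_EW(x,a)\,d\mu_x$ satisfies $0\le F\le1$ on $[-1,1]$ and $F(s)\ge s^{1/k}/4$. Bernstein's inequality gives $|F'|\le2r$ on $[0,\frac12]$. Therefore $\beta\ge\frac12+F(0)\ge\frac12+s^{1/k}/4-2rs$, which is the claim. The error of \eqref{mom} is $O(\log^2r/r)$ for every $k$.
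\end{example}

\begin{example}[The exponent $1$ is optimal]\label{ex:lower}
Let $n=1$, $\cS_1(a)=[0,1]$ and $\cS_2(a)=\chi$. Put $k=\lceil r/2\rceil+1$ and define $s(\cos\phi)=\operatorname{sign}\sin(2k\phi)$ for $0\le\phi\le\pi$. This is the classical extremal sign function of $L^1$ approximation. It is orthogonal on $[-1,1]$ to every $p\in\R_r[x]$, since $p(\cos\phi)\sin\phi$ has frequencies below $2k$ and $\operatorname{sign}\sin(2k\phi)$ has none. Also,
\[
\Big|\int_0^1s\,dx\Big|=2\sin\frac{\pi}{4k}\,\Big|\sum_{j=0}^{k-1}(-1)^j\sin\frac{(2j+1)\pi}{4k}\Big|=\tan\frac{\pi}{4k}.
\]
So the densities $(1\pm s)/2$ are bounded by $1$, have the same moments as the uniform measure up to degree $r$, and give the two optimal values $\frac12\pm\frac12\tan\frac\pi{4k}$. Any method that accesses $\mu_x$ only through these moments has error at least $\pi/(4(r+3))$ for one of them. Since \eqref{mom} is such a method and gives an upper bound for both, its error is at least $\pi/(4(r+3))$ for the uniform measure as well. This argument does not apply to methods that use more about $\mu_x$, such as Stokes' formula.
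\end{example}

\section{Conclusion}\label{sec:con}

Lifting the inclusion constraint and allowing a denominator in the parameter gives a hierarchy that converges for every feasible constrained volume problem and every measure. For bounded densities its rate is optimal, among methods based on moments alone, up to a factor $\log^2r$. We do not know whether this factor can be removed. The results are asymptotic, and we report no numerical experiments. The constants are not estimated, the worst-case lifting from Lemma~\ref{lem:psatz} is very large, and the first moments at a finite order need not form a feasible parameter. In computations one would use the smaller liftings of Remark~\ref{rem:lift}.

\appendices

\section{Proof of Theorem \ref{th:LP}}\label{app:LP}

Since $v$ is upper semicontinuous, it attains the value $\mathcal V(\delta,0)$ at some $a\in\cA_\delta$. Choose $z\in\cZ_\delta$ above $a$. Let $\mu_a$ be the Dirac measure at $z$ and let $\mu=\mu_x|_{\cS_1(a)}\times\mu_a$. This pair satisfies \eqref{LP} for all $\beta\le v(a)$.

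Conversely, let \eqref{LP} hold and put $\nu=\pi_a\mu_a$, a probability measure on $\cA_\delta$. Since $\mu$ is carried by $\{x\in\cS_1(a)\}$, every Borel set $E\subseteq\cA$ satisfies
\[
\beta\nu(E)\le(\pi_a\mu)(E)\le\int_Ev\,d\nu .
\]
Hence $v\ge\beta$ holds $\nu$-almost everywhere. The set $\{a\in\cA_\delta:v(a)\ge\beta\}$ is closed, so it contains the support of $\nu$. In particular it is nonempty. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We deduce the theorem from Theorem~\ref{th:sandwich}. Here and in Appendix~\ref{app:sandwich} we write $S(a)$ for $\cS_1(a)$.

\begin{lemma}\label{lem:VC}
For every $\mu_x$ and $\xi>0$ there is $\gamma>0$ such that $\mathcal V(\delta,t)\le\Pv+2\xi$ whenever $\delta\le\frac14$ and $t\le\delta^\gamma$.
\end{lemma}

\begin{proof}
Apply (S4) to the family $\{S(a)^t:a\in\cA,\ t\ge0\}$, and let $X\subset\chi$ be the support of $\hat\mu$. Call $I\subseteq X$ \emph{forbidden} if it is contained in no $S(a)$ with $a\in\AF$. For such $I$ let
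\[
t_I(\delta):=\min\big(1,\ \inf\{t:\ I\subseteq S(a)^t\text{ for some }a\in\cA_\delta\}\big).
\]
This function is semialgebraic and nondecreasing. It is positive by \eqref{usc} and the compactness of $\cA_\delta\subseteq\AF$. By (S1) and monotonicity there is $\gamma$ such that $t_I(\delta)>\delta^\gamma$ for all $\delta\le\frac14$ and all of the finitely many forbidden $I$.

If $a\in\cA_\delta$ and $t\le\delta^\gamma$, the set $X\cap S(a)^t$ is therefore contained in $S(a')$ for some $a'\in\AF$. Hence
\[
\mu_x(S(a)^t)\le\hat\mu(S(a)^t)+\xi\le\hat\mu(S(a'))+\xi\le v(a')+2\xi\le\Pv+2\xi.\qedhere
\]
\end{proof}

\emph{Proof of i).} Each $a\in\AF$ lies in $\cA_{\delta_r}$ for large $r$, so $\liminf\bP_{r,\delta_r}\ge\Pv$. We have $t_{r,\delta_r}=r^{-1+o(1)}$ and $\delta_r=r^{-o(1)}$. Thus for each $\gamma$ we have $t_{r,\delta_r}\le(\delta_r/4)^\gamma$ for large $r$. Theorem~\ref{th:sandwich} and Lemma~\ref{lem:VC} give $\limsup\bP_{r,\delta_r}\le\Pv$.

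\emph{Proof of ii).} We first show that, with $C'$ independent of $a$ and $t$,
\begin{equation}\label{tube}
\mu_x(S(a)^t)\le v(a)+C'\rho\,t .
\end{equation}
Let $E_0=S(a)$, and obtain $E_l$ by thickening $E_{l-1}$ by $t$ along the $l$-th axis within $\chi$. Then $E_n=S(a)^t$. By (S4), each line parallel to the $l$-th axis meets $E_{l-1}$ in at most $c$ intervals, with $c$ independent of $a$, $t$ and the line. By Fubini's theorem, $E_l\setminus E_{l-1}$ has Lebesgue measure at most $2^nct$. This proves \eqref{tube}. Since $\rho\ge2^{-n}$, the upper bound in ii) follows from Theorem~\ref{th:sandwich}.

For the lower bound define, for small $\delta$,
\[
w(\delta):=\inf\{t>0:\ \text{for each $a\in\AF$ there is $a'\in\cA_\delta$ with }S(a)\subseteq S(a')^t\}.
\]
Given $t>0$, cover $\chi$ by finitely many closed cubes of side $t$, and classify the parameters $a\in\AF$ by the collection of cubes that $S(a)$ meets. Choose one parameter in each of the finitely many classes. For small $\delta$ they all lie in $\cA_\delta$, and then $w(\delta)\le t$. So $w(\delta)\to0$ as $\delta\to0$. Being semialgebraic, $w$ has a Puiseux expansion at $0$, and hence $w(\delta)<\delta^\theta$ for some $\theta>0$ and all $\delta\le\delta_0$. By \eqref{tube}, $\Pv\le\mathcal V(\delta,0)+C'\rho\,\delta^\theta\le\bP_{r,\delta}+C'\rho\,\delta^\theta$.

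\emph{Proof of iii).} Fix $\delta$ so small that $\cA_\delta$ contains an optimizer. Then $\bP_{r,\delta}\ge\mathcal V(\delta,0)=\Pv$. The values are nonincreasing in $r$, because feasible functionals can be restricted to lower degree. They tend to $\Pv$ by Theorem~\ref{th:sandwich} and Lemma~\ref{lem:VC}.

All moments of $(L_a^r,L^r)$ lie in $[-1,1]$. So every subsequence has a further subsequence along which all moments converge, say to those of $(L_a,L)$. Apply Schm\"udgen's theorem to $L_a$, to $L$, and to the differences of the two sides of \eqref{momc} and of \eqref{momd}. It shows that $(L_a,L)$ is represented by a solution $(\mu_a,\mu)$ of \eqref{LP} with $\beta=\Pv$. By Theorem~\ref{th:LP}, $\pi_a\mu_a$ is supported on optimizers.

If $a^*$ is unique, $\pi_a\mu_a$ is the Dirac measure at $a^*$. Then $\pi_{x,a}\mu\le\mu_x|_{S(a^*)}\times\pi_a\mu_a$, and the left side has mass at least $\Pv=v(a^*)$, so equality holds. The limits do not depend on the subsequence, which proves the claim. \qed

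\section{Proof of Theorem \ref{th:sandwich}}\label{app:sandwich}

The measures in Appendix~\ref{app:LP} give $\mathcal V(\delta,0)\le\bP_{r,\delta}$. If $(\beta',L_a,L)$ is feasible for \eqref{mom} and $(\beta,q,W)$ is feasible for \eqref{sos}, then
\[
\beta'L_a(q)\le L(q)\le L(W)\le L_a\Big(\int W\,d\mu_x\Big)\le\beta L_a(q),\qquad L_a(q)\ge1 .
\]
Hence $\bP_{r,\delta}\le\bD_{r,\delta}$.

It remains to construct a good pair $(q,W)$. We first find finitely many continuous functions of $a$ that control $S(a)$ in a Lipschitz manner. We then read their values from polynomial sign tests, and turn the tests into SOS weights. All constants below are independent of $\mu_x$, $r$ and $\delta$.

\subsection{Coordinates for the Family of Sets}

Let $M:=\{(a,\delta,\varepsilon):\ 0<\delta\le1,\ 0<\varepsilon\le1,\ a\in\cA_\delta\}$. This set is semialgebraic.

\begin{lemma}\label{lem:coord}
There are a constant $C_1$ and a continuous semialgebraic map $B:M\to[0,1]^J$ with the following property. For each $(a,\delta,\varepsilon)\in M$ there is $\bar a\in\cA_{\delta/2}$ such that, for all $a'\in\cA_\delta$ and $0\le t<\frac12$,
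\[
\|B(a',\delta,\varepsilon)-B(a,\delta,\varepsilon)\|\le t\quad\Longrightarrow\quad S(a')\subseteq S(\bar a)^{C_1t+\varepsilon}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:YG} to $\{(a,x):a\in\cA,\ x\in S(a)\}$. Put $b_\alpha(a)=(1,f_\alpha^{-1}(a))$ if $a\in f_\alpha(U_\alpha)$, and $b_\alpha(a)=0$ otherwise. The map $b=(b_\alpha)_\alpha$ is semialgebraic, with coordinates in $[0,1]$. We claim that for some $C_0$,
\begin{equation}\label{lip}
\|b(a')-b(a)\|\le t<1\quad\Longrightarrow\quad S(a')\subseteq S(a)^{C_0t}.
\end{equation}
Indeed, let $x'\in S(a')$ and write $(a',x')=(f_\alpha(u'),g_\alpha(u',w))$. The first coordinate of $b_\alpha$ forces $a=f_\alpha(u)$ for some $u$, and $\|u-u'\|\le t$. The point $g_\alpha(u,w)$ lies in $S(a)$. It is within $C_0t$ of $x'$, since $U_\alpha$ is convex and $g_\alpha$ has bounded derivatives.

The map $b$ is discontinuous in general, so we modify it. By (S3), partition $M$ into finitely many sets $M_i$ on which $(a,\delta,\varepsilon)\mapsto b(a)$ is continuous, with continuous semialgebraic retractions $O_i\to M_i$ from open neighborhoods. For $p=(a,\delta,\varepsilon)\in O_i$, let $a_i(p)$ and $\delta_i(p)$ be the first two components of the image of $p$. Let $\Omega_i$ be the interior, relative to $M$, of the set of $p\in M\cap O_i$ such that
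\begin{equation}\label{retr}
\delta_i(p)\ge\delta/2,\qquad S(a)\subseteq S(a_i(p))^{\varepsilon}.
\end{equation}
We check that $M_i\subseteq\Omega_i$. Let $p\in M$ tend to $p_0=(a^0,\delta^0,\varepsilon^0)\in M_i$. Then $\delta_i(p)\to\delta^0$ and $b(a_i(p))\to b(a^0)$. For $p$ near $p_0$, \eqref{usc} gives $S(a)\subseteq S(a^0)^{\varepsilon^0/4}$, and \eqref{lip} gives $S(a^0)\subseteq S(a_i(p))^{\varepsilon^0/4}$. So \eqref{retr} holds near $p_0$.

Thus the $\Omega_i$ form a finite open semialgebraic cover of $M$. Put $\Delta_i(p)=\min(1,\operatorname{dist}(p,M\setminus\Omega_i))$ and $\zeta_i=\Delta_i/\max_l\Delta_l$. Each $\zeta_i$ is continuous on $M$ and positive exactly on $\Omega_i$, and $\max_i\zeta_i=1$. Let $B$ consist of the blocks
\[
\zeta_i(p)\,\big(1,\ b(a_i(p))\big),
\]
each extended by zero outside $\Omega_i$. Since $b\circ a_i$ is continuous and bounded on $\Omega_i$, the map $B$ is continuous.

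Given $p=(a,\delta,\varepsilon)$, choose $i$ with $\zeta_i(p)=1$ and set $\bar a=a_i(p)$. By \eqref{retr}, $\bar a\in\cA_{\delta/2}$. Suppose that $p'=(a',\delta,\varepsilon)\in M$ and $\|B(p')-B(p)\|\le t<\frac12$. Then $\zeta_i(p')\ge1-t$, so $p'\in\Omega_i$, and
\[
\|b(a_i(p'))-b(\bar a)\|\le(1-\zeta_i(p'))+\|\zeta_i(p')\,b(a_i(p'))-b(\bar a)\|\le2t .
\]
Now \eqref{retr} and \eqref{lip} give $S(a')\subseteq S(a_i(p'))^\varepsilon\subseteq S(\bar a)^{2C_0t+\varepsilon}$.
\end{proof}

\begin{lemma}\label{lem:tests}
There are finitely many polynomials $f_{jil}(a,\delta,\varepsilon,c)$, $1\le j\le J$, with $\|f_{jil}\|_1\le\frac12$, and constants $\gamma\ge2$ and $\varepsilon_0>0$, with the following property. Put $\Phi_j=\max_i\min_lf_{jil}$. If $(a,\delta,\varepsilon)\in M$, $\varepsilon\le\min(\delta,\varepsilon_0)$ and $c\in[0,1]$, then
\[
\Phi_j<0\ \Longrightarrow\ B_j<c,\qquad\qquad \Phi_j>-4\varepsilon^\gamma\ \Longrightarrow\ B_j>c-\varepsilon .
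\]
\end{lemma}

\begin{proof}
The set $\{(p,c)\in M\times[0,1]:B_j(p)\ge c\}$ is closed in $M\times[0,1]$. Apply (S2) to its closure in the ambient space and scale the polynomials. This gives $f_{jil}$ such that, on $M\times[0,1]$, we have $\Phi_j\ge0$ if and only if $B_j\ge c$. The first implication follows.

For fixed $\varepsilon$, the set of $(a,\delta,c)$ with $\varepsilon\le\delta\le1$, $a\in\cA_\delta$, $c\in[0,1]$ and $B_j(a,\delta,\varepsilon)\le c-\varepsilon$ is compact, because $\cZ$ is compact and $B$ is continuous. The continuous function $-\Phi_j$ is positive on it. Its minimum there, taken to be $1$ if the set is empty, is a positive semialgebraic function of $\varepsilon$. By (S1) it is at least $4\varepsilon^\gamma$ for a suitable $\gamma\ge2$ and all small $\varepsilon$.
\end{proof}

\subsection{Local Certificates}

In the next lemma, $u_j/d_j$ should be thought of as a weight that is small where $h_j$ is negative. The lemma certifies that the product of the weights is small when the conditions $h_j\ge0$ are incompatible on $\cK$.

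\begin{lemma}\label{lem:local}
Fix integers $\kappa$ and $e$. There are constants $\lambda,D>0$ with the following property. Let $0<\eta\le\frac12$, $0<\xi\le1$ and $1\le k\le\kappa$. Let $h_1,\dots,h_k\in\R_e[x,z]$ satisfy $\|h_j\|_1\le1$ and $\min_jh_j\le-\eta$ at every point of $\cK$. Suppose that
\begin{equation}\label{weights}
u_j,\quad d_j-u_j,\quad u_jh_j+\xi d_j\ \in\ \cT_s(\cK_\delta),\qquad j=1,\dots,k .
\end{equation}
Then $\xi\eta^{-\lambda}\prod_jd_j-\prod_ju_j\in\cT_{\kappa s+D}(\cK_\delta)$.
\end{lemma}

\begin{proof}
We may fix $k$. We first show, following \cite[Lemma 4.1]{ZG}, that there are constants $D_1,\lambda_1$ and an identity
\begin{equation}\label{refute}
-1=\sum_{I\subseteq\{1,\dots,k\}}t_I\,h^I,\qquad t_I\in\cT_{D_1}(\cK),\quad\|t_I\|_1\le\eta^{-\lambda_1}.
\end{equation}
Let $H_\eta$ be the compact set of tuples $h$ that satisfy the hypotheses. For each $h\in H_\eta$, Lemma~\ref{lem:psatz} gives such an identity, without the norm bound, with $t_I\in\cT_{D_0}(\cK)$ for a fixed $D_0$. Put $D_1=D_0+\kappa e$. Let $\Gamma(h)$ be the infimum of $\max_I\|t_I\|_1$ over all identities with $t_I\in\cT_{D_1}(\cK)$.

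Fix $h\in H_\eta$ and an identity with $t_I\in\cT_{D_0}(\cK)$. For $\tilde h$ near $h$, the polynomial $E=1+\sum_It_I\tilde h^I$ has $\|E\|_1\le\frac12$. Then $1-2E\in\cT_{D_1}(\cK)$ by (P2), and
\[
-1=(1-2E)+\sum_I2t_I\tilde h^I .
\]
So $\Gamma$ is locally bounded, and hence bounded, on $H_\eta$. Its supremum over $H_\eta$ is a nonincreasing semialgebraic function of $\eta$. Now (S1) gives \eqref{refute} for all $\eta\le\frac12$.

Put $w_j=u_jh_j+\xi d_j$. By \eqref{weights} and (P2),
\[
2d_j-w_j=(1-\xi)d_j+(d_j-u_j)+u_j(1-h_j)\in\cT_{s+e}(\cK_\delta),
\]
and $2d_j-u_j\in\cT_s(\cK_\delta)$. Multiplying \eqref{refute} by $\prod_ju_j$ gives
\[
-\prod_ju_j=\sum_It_I\prod_{j\notin I}u_j\prod_{j\in I}(w_j-\xi d_j).
\]
The right side expands into $3^k$ terms $(-\xi)^\ell X$, where $X=t_IX_1\cdots X_k$ and $X_j\in\{u_j,w_j,d_j\}$. Let $Y=2^k\eta^{-\lambda_1}\prod_jd_j$ and $D=D_1+\kappa e$. By (P1) and (P2), both $X$ and $Y-X$ lie in $\cT_{\kappa s+D}(\cK_\delta)$. Hence so does $\xi Y+(-\xi)^\ell X$. This is clear for even $\ell$, and for odd $\ell$ the expression equals $\xi(Y-X)+(\xi-\xi^\ell)X$. Sum over the terms and use $6^k\le\eta^{-3\kappa}$. The lemma follows with $\lambda=\lambda_1+3\kappa$.
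\end{proof}

\subsection{Construction of the Rational Upper Bound}

Let $R$ be an integer with $R\ge R_0:=\max(5,\lceil1/\varepsilon_0\rceil)$. Put
\[
t=1/R,\qquad \varepsilon=\delta t/2,\qquad \eta=\varepsilon^\gamma,\qquad \xi=\varepsilon^{c_0+1}\eta^{\lambda}.
\]
Here $\gamma$ comes from Lemma~\ref{lem:tests}, so that $\eta\le\min(t^2,\delta/4)$. Let $\kappa_0$ be twice the number of polynomials $f_{jil}$. The exponent $\lambda$ comes from Lemma~\ref{lem:local}, with $\kappa=\kappa_0+n+1$ and with $e\ge2$ a bound for the degrees of the $f_{jil}$. The constant $c_0$ is chosen so that $2^{\kappa_0}(R+1)^J(2R+1)^n\le R^{c_0}$ for all $R\ge5$. Then
\begin{equation}\label{small}
R^{c_0}\,\xi\,\eta^{-\lambda}\le t,\qquad \log(1/\xi)=O(\log(R/\delta)).
\end{equation}

\emph{Step 1: tests on the parameter.} Let $\cH$ be the indexed family of the $O(R)$ polynomials
\[
h_{jkil}(a)=f_{jil}(a,\delta/2,\varepsilon,kt)+2\eta,\qquad 1\le k\le R .
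\]
They satisfy $\|h\|_1\le1$. A sign vector $\sigma\in\{\pm1\}^{\cH}$ \emph{accepts} $(j,k)$ if there is $i$ such that $\sigma_{jkil}=+1$ for all $l$. Let $k_j$ be the largest $k$ for which $(j,k)$ is accepted, with $k_j=0$ if there is none. The \emph{record} $\omega$ of $\sigma$ consists of $(k_1,\dots,k_J)$ and of the signs $\sigma_h$ on the subfamily
\[
\cH_\omega=\{h_{jkil}\in\cH:\ k\in\{k_j,k_j+1\}\}.
\]
We have $|\cH_\omega|\le\kappa_0$, and there are at most $2^{\kappa_0}(R+1)^J$ records. Define
\[
E_\omega=\{a\in\cA_{\delta/2}:\ \sigma_hh(a)\ge-\eta\text{ for all }h\in\cH_\omega\}.
\]
Let $a\in E_\omega$. If $k_j\ge1$, then $(j,k_j)$ is accepted, so $\Phi_j(a,\delta/2,\varepsilon,k_jt)\ge-3\eta$. If $k_j<R$, then $(j,k_j+1)$ is not accepted, so $\Phi_j(a,\delta/2,\varepsilon,(k_j+1)t)\le-\eta$. Lemma~\ref{lem:tests} and $0\le B_j\le1$ give, in all cases,
\[
k_jt-\varepsilon\le B_j(a,\delta/2,\varepsilon)\le(k_j+1)t .
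\]
So $B(\cdot,\delta/2,\varepsilon)$ varies by at most $2t<\frac12$ on $E_\omega$. If $E_\omega\ne\emptyset$, Lemma~\ref{lem:coord} gives $\bar a_\omega\in\cA_{\delta/4}$ with
\begin{equation}\label{Fomega}
S(a)\subseteq F_\omega:=S(\bar a_\omega)^{(2C_1+1)t}\qquad\text{for all }a\in E_\omega .
\end{equation}
If $E_\omega=\emptyset$, put $F_\omega=\emptyset$.

\emph{Step 2: weights in the parameter.} We use a product of Newman type \cite{New}. With $\ell=\lceil\log_2(1/\xi)\rceil$, let
\[
p(s)=\prod_{k=0}^{\ell}(1+2^ks)^{\ell},\qquad d(s)=p(s)^2+p(-s)^2 .
\]
The polynomial $d$ is even, has nonnegative coefficients and has $d(0)=2$, so $d-1$ is SOS. If $\xi\le s\le1$, some $k\le\ell$ satisfies $1\le2^ks\le2$. For this $k$ the ratio $|1-2^ks|/(1+2^ks)$ is at most $\frac13$, and for every other $k$ it is at most $1$. Hence $p(-s)^2\le9^{-\ell}p(s)^2\le\xi d(s)$. If $0\le s\le\xi$, then $s\,p(-s)^2\le\xi d(s)$ trivially. Therefore
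\begin{equation}\label{newman}
s\,p(s)^2+\xi d(s)\ge0\quad\text{on }[-1,1].
\end{equation}
Put
\[
q_\sigma=\prod_{h\in\cH}p(\sigma_hh)^2,\qquad q=\sum_\sigma q_\sigma=\prod_{h\in\cH}d(h),
\]
and let $q_\omega$ be the sum of the $q_\sigma$ over all $\sigma$ with record $\omega$. Then $q=\sum_\omega q_\omega$, and $q-1$ and all $q_\omega$ are SOS polynomials in $a$ of degree $O(R\log^2(R/\delta))$. All $\sigma$ with record $\omega$ agree on $\cH_\omega$, so
\begin{equation}\label{rest}
\prod_{h\in\cH_\omega}p(\sigma_hh)^2\prod_{h\notin\cH_\omega}d(h)-q_\omega
\end{equation}
is a sum of some of the $q_\sigma$, and hence is SOS.

\emph{Step 3: weights in the state.} Let $T_\nu$ be the Chebyshev polynomial of degree $\nu=\lceil R\log(16R/\xi)\rceil$, and consider the usual needle polynomial $K(s)=T_\nu(1+(t^2-s^2)/4)^2$. For $t\le|s|\le2$ we have $K(s)\le1$. For $|s|\le t/2$ the argument of $T_\nu$ is at least $1+3t^2/16\ge\cosh(t/2)$, so $K(s)\ge\exp(\nu t)/4$. Hence the polynomial
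\[
H(s)=\int_{-2}^sK\Big/\int_{-2}^2K
\]
increases from $0$ to $1$ on $[-2,2]$, with $H(-t)\le\xi$ and $H(t)\ge1-\xi$.

Let $\Lambda=\{-1,-1+t,\dots,1\}$. Put $H_c(s)=H(s-c)$ for $c\in\Lambda\setminus\{-1\}$, and $H_{-1}=1$, $H_{1+t}=0$. On $[-1,1]$, the polynomials $\psi_c=H_c-H_{c+t}$, $c\in\Lambda$, are nonnegative, sum to $1$, and satisfy $\psi_c(s)\le\xi$ when $|s-c|\ge2t$. For $c\in\Lambda^n$ put $\varphi_c(x)=\prod_i\psi_{c_i}(x_i)$. Then $\sum_c\varphi_c=1$, and by (P1) and (P3) each $\varphi_c$ belongs to the preordering of $\chi$ in degree $O(R\log(R/\delta))$.

\emph{Step 4: distant cells carry little weight.} Call $c\in\Lambda^n$ \emph{near} $\omega$ if $c\in F_\omega^{3t}$, and \emph{far} from $\omega$ otherwise. Let $c$ be far from $\omega$. We apply Lemma~\ref{lem:local} to the following triples $(h_j,u_j,d_j)$:
\begin{align*}
&\big(\tfrac12(\tau-\delta),\ 1,\ 1\big),\\
&\big(\sigma_hh,\ p(\sigma_hh)^2,\ d(h)\big)\quad\text{for }h\in\cH_\omega,\\
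&\big(\tfrac15(4t^2-(x_i-c_i)^2),\ \psi_{c_i}(x_i),\ 1\big)\quad\text{for }1\le i\le n .
\end{align*}
The first entries have $\|\cdot\|_1\le1$. Condition \eqref{weights} holds with $s=O(R\log^2(R/\delta))$. For the first triple this is because $\tau-\delta$ is in the list of $\cK_\delta$. For the second group it follows from \eqref{newman} and (P3). For the third it follows from (P3), since on $[-1,1]$ we have $\psi_{c_i}\le\xi$ wherever the first entry is negative.

We check that one of the first entries is at most $-\eta$ at each $(x,z)\in\cK$.
\begin{itemize}
\item If $\tau\le\delta/2$, then $\frac12(\tau-\delta)\le-\delta/4\le-\eta$.
\item If $\tau>\delta/2$ and $a\notin E_\omega$, then $a\in\cA_{\delta/2}$, so $\sigma_hh(a)<-\eta$ for some $h\in\cH_\omega$.
\item If $a\in E_\omega$, then $x\in F_\omega$ by \eqref{Fomega}. So $|x_i-c_i|>3t$ for some $i$, and the corresponding entry is below $-t^2\le-\eta$.
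\end{itemize}
Multiply the conclusion of Lemma~\ref{lem:local} by $\prod_{h\notin\cH_\omega}d(h)$, and add $\varphi_c$ times \eqref{rest}. We obtain
\begin{equation}\label{far}
\xi\eta^{-\lambda}q-q_\omega\varphi_c\in\cT_{r_R}(\cK_\delta),\qquad r_R:=\lfloor C_2R\log^2(R/\delta)\rfloor,
\end{equation}
where the constant $C_2\ge3$ is large enough to cover all degrees that occur in Steps 2--5.

\emph{Step 5: the dual solution.} Define
\[
W_\omega(x)=t+\sum_{c\text{ near }\omega}\varphi_c(x),\qquad W(x,a)=\sum_\omega q_\omega(a)W_\omega(x).
\]
Then $W\in\cT_{r_R}(\chi\times\cA)$. There are at most $R^{c_0}$ pairs $(\omega,c)$, so \eqref{small} and \eqref{far} give
\[
W-q=tq-\sum_\omega\ \sum_{c\text{ far from }\omega}q_\omega\varphi_c\ \in\ \cT_{r_R}(\cK_\delta).
\]
On $\chi$ we have $W_\omega\le1+t$. If $x\in\chi\setminus F_\omega^{5t}$, then $\|x-c\|>2t$ for each $c$ near $\omega$, so $\varphi_c(x)\le\xi$ and $W_\omega(x)\le2t$ by \eqref{small}. Therefore
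\[
\int W_\omega\,d\mu_x\le\mu_x(F_\omega^{5t})+2t\le\beta:=\mathcal V\big(\delta/4,(2C_1+6)t\big)+2t .
\]
It follows that $\beta q-\int W\,d\mu_x=\sum_\omega\big(\beta-\int W_\omega\,d\mu_x\big)q_\omega$ is SOS. Thus $(\beta,q,W)$ is feasible for \eqref{sos} whenever $r\ge r_R$.

The variables $(y,\tau)$ enter these certificates only through the polynomials $t_I$ in \eqref{refute}, their bounds from (P2), and the first triple in Step~4. So the degree in $(y,\tau)$ is bounded, as claimed in Remark~\ref{rem:size}.

Finally, given $r$, take $R=\lfloor r/(C_2\log^2(2r/\delta))\rfloor\le r$. If $R\ge R_0$, then $r_R\le r$ and $t\le2C_2\log^2(2r/\delta)/r$. This gives the upper bound of the theorem for $C\ge2C_2(2C_1+6)$. If $R<R_0$, then $t_{r,\delta}\ge1$ for $C\ge C_2R_0$, and the bound holds because $\beta=q=W=1$ is feasible. \qed

\begin{thebibliography}{99}

\bibitem{JL} A. Jasour and C. Lagoa, ``Convex constrained semialgebraic volume optimization: Application in systems and control,'' arXiv:1701.08910, 2017.

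\bibitem{HLS} D. Henrion, J. B. Lasserre, and C. Savorgnan, ``Approximate volume and integration for basic semialgebraic sets,'' \emph{SIAM Review}, vol.~51, 2009.

\bibitem{KH} M. Korda and D. Henrion, ``Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets,'' arXiv:1612.04146, 2016.

\bibitem{STL} C. Schlosser, M. Tacchi, and A. Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.

\bibitem{JAL} A. Jasour, N. S. Aybat, and C. Lagoa, ``Semidefinite programming for chance constrained optimization over semialgebraic sets,'' \emph{SIAM J. Optim.}, vol.~25, 2015.

\bibitem{MMTV} J. Miller, C. Meroni, M. Tacchi, and M. Velasco, ``Maximizing slice-volumes of semialgebraic sets using sum-of-squares programming,'' arXiv:2403.04438, 2024.

\bibitem{Las} J. B. Lasserre, ``Tractable approximations of sets defined with quantifiers,'' \emph{Math. Program.}, vol.~151, 2015.

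\bibitem{MHL} V. Magron, D. Henrion, and J. B. Lasserre, ``Semidefinite approximations of projections and polynomial images of semialgebraic sets,'' \emph{SIAM J. Optim.}, vol.~25, 2015.

\bibitem{HN} X. Hu and J. Nie, ``Polynomial optimization relaxations for generalized semi-infinite programs,'' arXiv:2303.14308, 2023.

\bibitem{Betal} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, ``Optimal degree bounds for sum-of-squares representations,'' arXiv:2610.24638, 2026.

\bibitem{ZG} Y. Zhao and T. Gan, ``Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares,'' arXiv:2610.26976, 2026.

\bibitem{New} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol.~11, 1964.

\bibitem{Par} P. A. Parrilo, \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}, Ph.D. thesis, California Institute of Technology, 2000.

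\bibitem{BN} G. Binyamini and D. Novikov, ``The Yomdin--Gromov algebraic lemma revisited,'' \emph{Arnold Math. J.}, vol.~7, pp.~419--430, 2021.

\bibitem{Sch} K. Schm\"udgen, ``The $K$-moment problem for compact semi-algebraic sets,'' \emph{Math. Ann.}, vol.~289, 1991.

\bibitem{LPR} H. Lombardi, D. Perrucci, and M.-F. Roy, ``An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem,'' \emph{Mem. Amer. Math. Soc.}, vol.~263, 2020; arXiv:1404.2338.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, 1971.

\end{thebibliography}

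\end{document}
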